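# A derivative-free proof of the local maximum theorem of sparse component analysis, with a corrected stochastic condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse component analysis recovers pure spectra from their mixtures by maximizing the ratio of the $L_2$ norm to the $L_1$ norm. It rests on a theorem of Chang et al., which lists three conditions, two deterministic and one stochastic, for a source to be a local maximum of this ratio. In this paper both deterministic cases are proved, as stated, by subtracting two elementary inequalities. The proof uses no derivative and no control of sign changes, and it gives an explicit neighborhood of the maximum. The stochastic condition is false as printed, as a six-point example shows. For stationary ergodic sources with finite second moments, we prove it under the additional hypothesis that the original argument uses, which holds for independent zero-mean sources, and also under a weaker hypothesis.

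*Keywords:* Blind source separation; Sparse component analysis; Norm ratio; Local maximum; EPR spectroscopy

## 1. Introduction

An electron paramagnetic resonance (EPR) spectrum of a biological sample usually superposes the spectra of several radicals. Independent component analysis can separate them approximately [1], but its accuracy suffers when the pure spectra are correlated. Chang et al. [2] therefore proposed to search for the sparsest combinations of the measured spectra. Their measure of sparsity is the ratio of the $L_2$ norm to the $L_1$ norm, which also underlies the measure of Hoyer [3]. Their main theorem [2, Theorem 2] gives three conditions for a source to be a local maximum of this ratio. Its proof differentiates the squared ratio and evaluates one-sided limits of the derivative for each condition in turn.

The same ratio has since been studied in compressed sensing. The shortest route to the deterministic part of the theorem that we know of is the directional derivative calculation of Rahimi et al. [4], in the form sketched by Xu et al. [5, Remark 3.5]. That remark contains essentially the general condition of [2]. Gribonval and Schnass [6] derived related conditions for dictionary learning. Direct estimates were used by Xu et al. [5, Theorem 3.1] and by Yu and Huang [7, Theorem 3.2]. These two results assume null space properties that are more restrictive than the condition of [2], and both proofs confine the perturbation to the size of the smallest nonzero sample.

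In this study both norms of a mixture are compared with a single quantity, the inner product of the mixture with the source. Each comparison takes one line, and their difference proves the deterministic part of the theorem. The ingredients are standard. One is the supporting-line inequality for the absolute value. The other is $2uv\le u^2+v^2$, which is equivalent to the tangent bound for the square root used in [5, Eq. (3.13)]. Our contribution is the way they are combined.

One part of the theorem cannot be proved as printed. The argument in [2] for the stochastic condition infers independence from zero correlation, and the conclusion can fail without it. We give a counterexample and prove the statement with the missing hypothesis supplied.

Section 2 states the theorems, Section 3 gives examples, and Section 4 compares the proofs. All proofs of the theorems are in Appendix A, and the main one is Appendix A.1.

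## 2. Theory

### 2.1. The sparsity function and the three conditions

For a nonzero real signal $\mathbf x=[x(1)\cdots x(N)]$, the sparsity of [2] is

$$S(\mathbf x)=\sqrt N\,\frac{\|\mathbf x\|_2}{\|\mathbf x\|_1}.$$

Fix a source $\mathbf x_1\ne\mathbf 0$ and a second signal $\mathbf x_2$, and put

$$J(t)=S(\mathbf x_1+t\mathbf x_2),\qquad \Omega=\{n\mid x_1(n)=0,\ x_2(n)\neq0\}.$$

With $\operatorname{sgn}0=0$ and the usual inner product, define

$$\lambda=\frac{\|\mathbf x_1\|_2^2}{\|\mathbf x_1\|_1},\qquad \mathbf r=\mathbf x_1-\lambda\operatorname{sgn}\mathbf x_1,\qquad e_\rho=\langle\mathbf r,\mathbf x_2\rangle,\qquad \delta=\lambda\sum_{n\in\Omega}|x_2(n)|-|e_\rho|. \tag{1}$$

This choice of $\lambda$ makes $\mathbf r$ orthogonal to the source:

$$\langle\mathbf r,\mathbf x_1\rangle=\|\mathbf x_1\|_2^2-\lambda\|\mathbf x_1\|_1=0. \tag{2}$$

Since $\lambda=S(\mathbf x_1)\|\mathbf x_1\|_2/\sqrt N$, our $e_\rho$ is the quantity of that name in [2]. The theorem of [2] asserts that $J$ has a local maximum at $t=0$ under each of the following conditions.

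- **(C1)** $x_1(n)x_2(n)=0$ for all $n$.
- **(C2)** $E\{x_1(n)x_2(n)\}=0$ for all $n$, $N\to\infty$, and $\Omega\ne\emptyset$.
- **(C3)** $|e_\rho|<\lambda\sum_{n\in\Omega}|x_2(n)|$, that is, $\delta>0$.

### 2.2. The deterministic conditions

**Theorem 1.** *Let $\mathbf x_1\neq\mathbf 0$. Under (C1) or (C3), $J$ has a local maximum at $t=0$. More precisely, if $\delta>0$ then*

$$J(t)<J(0)\qquad\text{for }\ 0<|t|<\frac{2\delta}{\|\mathbf x_2\|_2^2}, \tag{3}$$

*and (C1) implies $\delta>0$ unless $\mathbf x_2=\mathbf 0$, in which case $J$ is constant.*

See Appendix A.1 for the proof. The explicit radius also handles several sources at once. Let $H\neq\{\mathbf 0\}$ be the span of the other sources, and suppose that (C3) holds with every nonzero $\mathbf h\in H$ in the role of $\mathbf x_2$. The function

$$\delta(\mathbf h)=\lambda\sum_{x_1(n)=0}|h(n)|-|\langle\mathbf r,\mathbf h\rangle|$$

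is continuous, so it has a minimum $\delta_0>0$ on the unit sphere of $H$. Applying (3) to unit vectors gives $S(\mathbf x_1+\mathbf h)<S(\mathbf x_1)$ for all $\mathbf h\in H$ with $0<\|\mathbf h\|_2<2\delta_0$.

### 2.3. The stochastic condition

Condition (C2) needs a model for $N\to\infty$, and Section 2.2 of [2] suggests zero-mean stationary processes. We assume that the pairs $(x_1(n),x_2(n))$, $n\ge1$, form a stationary ergodic sequence. Each pair is distributed as $(X,Y)$, with finite second moments and $P(X\ne0)>0$. Let $J_N$ be the function $J$ for the first $N$ samples. Whenever $X+tY$ is not almost surely zero, the ergodic theorem shows that $J_N(t)$ converges almost surely to

$$J_\infty(t)=\frac{\sqrt{E\{(X+tY)^2\}}}{E\{|X+tY|\}}.$$

Put

$$\alpha=E\{|Y|\,1_{X=0}\},\qquad \beta=|E\{Y\operatorname{sgn}X\}|.$$

If $\alpha=0$, then $\Omega$ is almost surely empty. If $\alpha>0$, it is almost surely nonempty for large $N$. Thus (C2) says that $E\{XY\}=0$ and $\alpha>0$.

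The proof in [2] also discards the sum $\sum_n x_2(n)\operatorname{sgn}x_1(n)$, which amounts to assuming $\beta=0$. This does not follow from (C2). The weaker assumption $\beta<\alpha$ is enough.

**Theorem 2.** *In the above model, suppose that $E\{XY\}=0$ and $\beta<\alpha$, and set*

$$R=\frac{2(\alpha-\beta)\,E\{X^2\}}{E\{|X|\}\,E\{Y^2\}}.$$

1. *$J_\infty(t)<J_\infty(0)$ for $0<|t|<R$.*
2. *For each $R'<R$, almost surely for all large $N$, $J_N(t)<J_N(0)$ throughout $0<|t|\le R'$.*

*In particular, these conclusions hold under (C2) if $\beta=0$. This is the case when $X$ and $Y$ are independent and $E\{Y\}=0$.*

See Appendix A.2 for the proof. The theorem does not require independence. For instance, $E\{Y\mid X\}=0$ already gives $E\{XY\}=\beta=0$. Hypotheses on conditional expectations have been used for dependent sources by Caiafa [8].

### 2.4. Necessity of the conditions

The next result is not needed for Theorems 1 and 2. It shows that their hypotheses leave almost nothing out.

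**Theorem 3.**

1. *If $\mathbf x_1$ and $\mathbf x_2$ are linearly independent and $\delta\le0$, then $J$ has no local maximum at $t=0$.*
2. *In the model of Section 2.3, if $E\{XY\}=0$ and $\beta>\alpha$, then almost surely, for all large $N$, $J_N$ has no local maximum at $t=0$.*

See Appendix A.3 for the proof. The criterion in [5, Remark 3.5] is written with a non-strict inequality, and part 1 shows that strictness is needed. The case $\Omega=\emptyset$ is essentially due to Tao and Zhang [9, Theorem 5].

## 3. Results

### 3.1. A counterexample to (C2) as printed

Draw the sample pairs independently and uniformly from the six points

$$\pm(0,1),\qquad \pm(1,4),\qquad \pm(2,-2).$$

Both sources have zero mean, $E\{XY\}=(0+4-4)/3=0$, and $\alpha=1/3$. Hence (C2) holds. However, for $-1/4\le t<0$,

$$J_\infty(t)=\frac{\sqrt{3(5+21t^2)}}{3+t}>\frac{\sqrt{15}}{3}=J_\infty(0),$$

so the limit function has no local maximum at $0$. Since $\beta=2/3>\alpha$, Theorem 3 shows that almost surely the same is true of $J_N$ for all large $N$.

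The failure is not a sampling effect. Repeating the six points periodically gives, for every $N$ divisible by six, exactly orthogonal zero-mean signals with $J_N=J_\infty$.

### 3.2. The other stochastic assumptions

Independence alone does not repair (C2). Let the samples of $X$ be drawn independently and uniformly from the list $(0,-1,-1,-1,3)$, and let $Y=1$. Then $E\{XY\}=0$, but $\alpha=1/5<2/5=\beta$.

Stationarity cannot simply be omitted either. Let $x_1(1)=0$, and let all other samples of both sources be independent fair signs. Then (C2) holds with $\Omega=\{1\}$, and the sources are independent with zero mean. Yet $J_N(t)\to\sqrt{1+t^2}$ almost surely for $|t|\le1$, and this limit has a minimum at $0$.

### 3.3. The size of the neighborhood

For $\mathbf x_1=[1\ \ 0]$ and $\mathbf x_2=[-1\ \ 1]$, the radius in (3) is $1$, and $J(1)=J(0)$. The constant $2$ in (3) therefore cannot be increased.

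For $\mathbf x_1=[1\ \ \varepsilon\ \ 0]$ and $\mathbf x_2=[0\ \ 1\ \ 2]$ with $0<\varepsilon\le1$, we get $\delta=\lambda+\varepsilon\ge1$. The radius is at least $2/5$ for every $\varepsilon$, although the second sample of the mixture changes sign at $t=-\varepsilon$.

## 4. Discussions and conclusions

A proof by differentiation, as in [2,4,5], finds the one-sided derivatives of the $L_1$ norm, differentiates the $L_2$ norm, applies the quotient rule, and passes from the signs of the derivatives to a maximum. It gives no size for the neighborhood, so letting $N\to\infty$ requires a further argument. The direct proofs in [5,7] avoid differentiating the ratio, but they separate the support from its complement through a longer series of estimates and need stronger hypotheses.

Appendix A.1 replaces these steps by two inequalities that hold for every real $t$. Condition (C1) is a special case of (C3). The corrected (C2) follows because the same inequalities hold for expectations, and because the radius in (3) is a function of sample averages.

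Conditions (C1) and (C3) are thus proved in full. Condition (C2) is false as printed. For uncorrelated sources in the model of Section 2.3, its conclusion holds for long records when $\beta<\alpha$ and fails when $\beta>\alpha$. We make no claim about the borderline $\beta=\alpha$, in which (C2) can hold but the additional hypothesis used in [2] then does not.

## Appendix A

### A.1. Proof of Theorem 1

Let $\mathbf z=\mathbf x_1+t\mathbf x_2$. Each term $|z(n)|-z(n)\operatorname{sgn}x_1(n)$ is nonnegative, and it equals $|t||x_2(n)|$ on $\Omega$. Also $\mathbf x_1=\lambda\operatorname{sgn}\mathbf x_1+\mathbf r$, and $\langle\mathbf r,\mathbf z\rangle=te_\rho$ by (2). Hence

$$\lambda\|\mathbf z\|_1-\langle\mathbf x_1,\mathbf z\rangle=\lambda\sum_n\big(|z(n)|-z(n)\operatorname{sgn}x_1(n)\big)-te_\rho\ \ge\ \delta|t|. \tag{A.1}$$

From $2uv\le u^2+v^2$,

$$\|\mathbf x_1\|_2\|\mathbf z\|_2-\langle\mathbf x_1,\mathbf z\rangle\ \le\ \tfrac12\|\mathbf z-\mathbf x_1\|_2^2=\tfrac12t^2\|\mathbf x_2\|_2^2. \tag{A.2}$$

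If $0<|t|<2\delta/\|\mathbf x_2\|_2^2$, subtraction gives $\lambda\|\mathbf z\|_1>\|\mathbf x_1\|_2\|\mathbf z\|_2$. Thus $\mathbf z\neq\mathbf 0$ and $S(\mathbf z)<\sqrt N\lambda/\|\mathbf x_1\|_2=S(\mathbf x_1)$, which is (3).

Under (C1), $\mathbf r$ and $\mathbf x_2$ have disjoint supports, so $e_\rho=0$ and $\delta=\lambda\|\mathbf x_2\|_1$. This is positive unless $\mathbf x_2=\mathbf 0$. ∎

### A.2. Proof of Theorem 2

The proof of (3) uses only linearity and positivity of the sum over $n$. It therefore holds with $X,Y$ in place of $\mathbf x_1,\mathbf x_2$, expectations in place of sums, and the factor $\sqrt N$ omitted. The constants in (1) become $\lambda_\infty=E\{X^2\}/E\{|X|\}$ and

$$\delta_\infty=\lambda_\infty\alpha-\big|E\{XY\}-\lambda_\infty E\{Y\operatorname{sgn}X\}\big|=\lambda_\infty(\alpha-\beta).$$

Since $2\delta_\infty/E\{Y^2\}=R$, this proves part 1.

Birkhoff's ergodic theorem [10] states that, for a stationary ergodic sequence and integrable $f(X,Y)$, the averages $N^{-1}\sum_{n\le N}f(x_1(n),x_2(n))$ converge almost surely to $E\{f(X,Y)\}$. Apply it to $X^2$, $|X|$, $Y^2$, $XY$, $Y\operatorname{sgn}X$ and $|Y|1_{X=0}$. Writing $\delta_N$ for the value of $\delta$ on the first $N$ samples, we obtain almost surely

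$$\delta_N/N\to\lambda_\infty(\alpha-\beta),\qquad \|\mathbf x_2\|_2^2/N\to E\{Y^2\}. \tag{A.3}$$

The radius in (3) thus tends to $R$, and Theorem 1 gives part 2.

Finally, if $X$ and $Y$ are independent and $E\{Y\}=0$, then $\beta=|E\{Y\}E\{\operatorname{sgn}X\}|=0$. ∎

### A.3. Proof of Theorem 3

For part 1, take $t\ne0$ with $te_\rho\ge0$, so small that every nonzero sample of $\mathbf x_1$ keeps its sign in $\mathbf z=\mathbf x_1+t\mathbf x_2$. Then (A.1) is an equality. As $\delta\le0$ and $\mathbf z$ is not a multiple of $\mathbf x_1$, the Cauchy–Schwarz inequality gives

$$\lambda\|\mathbf z\|_1\le\langle\mathbf x_1,\mathbf z\rangle<\|\mathbf x_1\|_2\|\mathbf z\|_2 .$$

Hence $J(t)>J(0)$ for arbitrarily small $t$.

For part 2, the limits (A.3) do not depend on the sign of $\alpha-\beta$, so almost surely $\delta_N<0$ for all large $N$. If $\mathbf x_2$ were a multiple of $\mathbf x_1$, then $\Omega=\emptyset$ and (2) would give $\delta_N=0$. The signals are therefore linearly independent, and part 1 applies. ∎
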